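# A DICHOTOMY FOR SUPEREFFICIENCY OVER CONVEX PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

Brown, Low and Zhao found that over a Sobolev ellipsoid one estimator can have risk of smaller order than the minimax risk at every fixed parameter, while over a hyperrectangle with polynomially decaying sides this is impossible. We show that along subsequences of sample sizes these are the only two behaviors. Consider squared-error estimation over any bounded closed convex set whose minimax risk is regularly varying with index in $(-1,-1/2)$. The model may be white noise, bounded regression, or estimation of a density bounded above and below. Every sequence of sample sizes then has a subsequence along which either some estimator is superefficient at every point, or an orthogonal projection of the parameter set contains a single hyperrectangle as hard, in order, as the whole problem. In the second case superefficiency is confined to null sets of one fixed prior. For orthosymmetric sets no subsequence is needed. The dichotomy fails at every polynomial rate slower than $n^{-1/2}$.

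We also treat white-noise problems with polynomial rates on Banach spaces, allowing linear functionals as estimands. Among duals of separable spaces, every such problem admits an arbitrarily large gain at every point exactly when the space is separable. Such a gain is available outside a bounded number of octaves of sample sizes exactly when the space is superreflexive.

*Key words and phrases.* Superefficiency, fixed parameter asymptotics, hyperrectangles, Bayes risk, Gaussian width, uniform convexity.

## 1. Introduction.

An estimator can be judged by its maximum risk, or by the limiting behavior of its risk at each fixed parameter value. In regular parametric problems the two standards nearly agree, because the points of superefficiency form a set of Lebesgue measure zero [Le Cam (1953)].

Brown, Low and Zhao (1997), hereafter BLZ, showed that this agreement can fail completely in function estimation. Over a Sobolev ellipsoid there is an estimator whose risk, divided by the minimax risk, tends to zero at every point. They also showed that no such estimator exists over a hyperrectangle with the same minimax rate. The rate therefore does not tell us whether a minimax bound constrains fixed parameter limits. Some other property of the parameter space must decide.

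This paper identifies that property for convex sets under squared-error loss, when the minimax risk varies like a power of $n$ strictly between $n^{-1}$ and $n^{-1/2}$. No basis, symmetry or notion of smoothness is assumed. The main result is Theorem 5.1. After passing to a subsequence of sample sizes, either every point is a point of superefficiency for one estimator, or an orthogonal projection of the parameter set contains an infinite-dimensional hyperrectangle of critical size.

In the second case a strong form of Le Cam's theorem holds, with a fixed prior in place of Lebesgue measure. It follows that every fixed prior has Bayes risk of smaller order than the minimax risk if and only if no such hyperrectangle exists. Thus the hyperrectangle argument of BLZ, applied to projections, is a complete method for proving fixed-prior lower bounds of minimax order.

Section 2 gives the model and Section 3 discusses earlier work. Sections 4 and 5 prove the dichotomy. Section 6 removes the subsequence for orthosymmetric sets and gives a criterion that can be read from the coefficients. Section 7 shows that in general the subsequence cannot be removed, and that slower polynomial rates cannot be allowed.

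Sections 8 and 9 ask which norms force superefficiency in all problems built on them, including problems of estimating a linear functional. The answers are separability for an eventual gain, and superreflexivity for a gain with a uniformly bounded number of exceptional octaves. The convex geometry needed in Sections 5 and 6 is in the Appendix.

## 2. A general model.

Let $K$ be a bounded closed convex subset of a separable real Hilbert space. At sample size $n$ the data have law $\mathbb P_{n,\theta}$, $\theta\in K$. Write KL for Kullback–Leibler divergence. Assume that for some $\Lambda<\infty$ and all $n,\theta,x$,
$$
\mathrm{KL}(\mathbb P_{n,\theta},\mathbb P_{n,x})\le \Lambda n\|\theta-x\|^2,\qquad
\int (d\mathbb P_{n,\theta}\,d\mathbb P_{n,x})^{1/2}\le e^{-n\|\theta-x\|^2/\Lambda}. \tag{2.1}
$$
This holds in the white-noise model $Z_i=\theta_i+n^{-1/2}W_i$, where the $W_i$ are independent standard normal variables. With the natural $L_2$ norm it also holds for samples from densities lying between two positive constants, and for random design regression with Gaussian errors and uniformly bounded regression functions.

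Projection onto $K$ reduces loss, so estimators are taken to have values in $K$. Their risks are then continuous in $\theta$, by (2.1). Put
$$
M_n=\inf_{\delta_n}\sup_{\theta\in K}E_\theta\|\delta_n-\theta\|^2,\qquad
R_n(\theta,\delta_n)=\frac{E_\theta\|\delta_n-\theta\|^2}{M_n},
$$
and let $\varepsilon_n=M_n^{1/2}$ and $k_n=nM_n$. The number $k_n$ is the effective dimension of the problem. The letters $c$ and $C$ denote positive constants which may change from one argument to another.

In Sections 4–6 and the Appendix we assume (2.1), that $M_n>0$, and that
$$
C^{-1}(m/n)^b\le M_n/M_m\le C(m/n)^a\quad(1\le m\le n),\qquad\text{where }\tfrac12<a\le b<1. \tag{2.2}
$$
In particular $k_n\ge cn^{1-b}$. Condition (2.2) holds whenever $M_n$ is comparable to a regularly varying sequence with index in $(-1,-1/2)$. It covers the rate $n^{-2r/(2r+1)}$ for every $r>1/2$, with or without logarithmic factors.

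Let $S$ be an infinite set of sample sizes. An estimator sequence is *globally superefficient along $S$* if $\sup_{n,\theta}R_n(\theta,\delta_n)<\infty$ and
$$
\lim_{n\to\infty,\ n\in S}R_n(\theta,\delta_n)=0\qquad\forall\,\theta\in K. \tag{2.3}
$$

A *shadow* of $K$ is its image $PK$ under an orthogonal projection. A *hyperrectangle* is a set
$$
Q=\Big\{\sum t_iu_i: |t_i|\le a_i\Big\},
$$
where the $u_i$ are orthonormal and $\sum a_i^2<\infty$. It is *critical along $S$* if, for some $c>0$,
$$
\#\{i:a_i\ge cn^{-1/2}\}\ge ck_n\qquad\text{for all large }n\in S. \tag{2.4}
$$
In white noise each coordinate counted in (2.4) contributes order $1/n$ to the minimax risk over $Q$. That risk is therefore at least a constant times $M_n$ along $S$.

Let $N(\rho)$ be the least number of closed balls of radius $\rho$ that cover $K$. By convexity the centers of any cover of a subset of $K$ may be taken in $K$. Put $p=2/a-2$, so that $p<2$.

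**LEMMA 2.1.** (i) *For $0<t\le1$ and all $n$, $\log N(t\varepsilon_n)\le Ct^{-p}k_n$. In particular $K$ is compact.*

(ii) *For every $\eta>0$ there is a $t$ such that $\log N(t\varepsilon_n)\le\eta k_n$ for all large $n$.*

*Both statements remain true when (2.2) holds with $0<a\le b<1$.*

PROOF. Consider $J$ points of $K$ that lie in a ball of radius $2\rho$ and are more than $\rho$ apart. If $M_m<\rho^2/8$, they can be identified at sample size $m$ with error probability at most $1/2$. Fano's inequality and (2.1) give $\log J\le C(1+m\rho^2)$.

For $\rho=t\varepsilon_n$, (2.2) allows the choice $m=\lceil Cn\max(t^{-2/a},t^{-2/b})\rceil$. Put $\phi(t)=\max(t^{2-2/a},t^{2-2/b})$. Then, for $t\varepsilon_n\le\operatorname{diam}K$,
$$
\log N(t\varepsilon_n)\le\log N(2t\varepsilon_n)+C(1+\phi(t)k_n).
$$
Both exponents in $\phi$ are negative, so iteration gives
$$
\log N(t\varepsilon_n)\le C\phi(t)k_n+C\log\big(2+1/(t\varepsilon_n)\big).
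$$
Since $\log(1/\varepsilon_n)=O(\log n)=o(k_n)$, both assertions follow. □

## 3. Comments on earlier work.

In the present language, Theorem 6.1 of BLZ gives global superefficiency along all of $\mathbb N$ for the ellipsoid $\sum i^{2r}\theta_i^2\le1$. Their Theorem 7.1 excludes it for the set $|\theta_i|\le i^{-r-1/2}$, which is itself a critical hyperrectangle. Zhang (2005) and Cai (2008) extend the first result to Besov classes. Cai and Low (2005) study the transition between local and global losses.

Lower bounds at a fixed function for particular classes appear in Birgé (1986) and Antos, Györfi and Kohler (2000). Barron and Hengartner (1998) use information theory to show that sets of superefficiency are small. Grohs, Klotz and Voigtlaender (2020) construct measures on Sobolev and Besov balls under which a strictly better compression exponent occurs only on null sets. Their theorem makes no assertion at the critical exponent, which is where the two BLZ examples differ. Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) characterize fixed-distribution rates in classification by infinite combinatorial structures. We know of no earlier geometric criterion for superefficiency over a general convex set.

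At a single sample size, Donoho, Liu and MacGibbon (1990) showed that rectangular subproblems govern minimax risk over orthosymmetric quadratically convex sets. Their hardest rectangle changes with $n$, and a Sobolev ellipsoid contains a hard rectangle for every $n$. The question here is whether one rectangle can serve for infinitely many $n$.

Several methods below are borrowed.

- Lemmas 2.1 and 5.1 and the information bound in Section 4 use standard arguments; see Yang and Barron (1999) and Zhang (2006).
- The form of Theorem 5.1 and its diagonal argument are modelled on the $\ell_1$ theorem of Rosenthal (1974).
- The link between entropy and large projections at a single scale comes from Milman and Pisier (1987) and Pisier (1989). Lemma A.2 is in that spirit, and it uses Pisier's device of combining Ornstein–Uhlenbeck operators to isolate a linear part.
- The random subspace in the proof of Lemma 5.2 is chosen as in Milman's proof of Dvoretzky's theorem.
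- Theorem 8.2 uses a device familiar from the Radon–Nikodým theory of dual spaces [Stegall (1975)]. Uniform convexity plays a role in Section 9 like the one it plays in online learning [Srebro, Sridharan and Tewari (2011)].

## 4. A prior under which superefficiency is rare.

A critical hyperrectangle need not lie inside $K$ to produce a lower bound. It is enough that it lie in a shadow.

**THEOREM 4.1.** *Suppose a shadow of $K$ contains a hyperrectangle that is critical along $S$. Then there are a prior $\mu$ on $K$ and $\gamma>0$ such that, for all large $n\in S$ and every estimator,*
$$
\mu\{\theta:R_n(\theta,\delta_n)\le\gamma\}\le e^{-\gamma k_n}. \tag{4.1}
$$
*Consequently every estimator sequence satisfies $\liminf_{n\in S}R_n(\theta,\delta_n)\ge\gamma$ for $\mu$-almost every $\theta$.*

PROOF. Let $Q\subset PK$ satisfy (2.4) with constant $c$. Give $Q$ the law with independent uniform coordinates. Since $P$ maps the compact set $K\cap P^{-1}Q$ continuously onto $Q$, this law is the image of a probability measure $\mu_0$ on $K$.

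For large $n\in S$ select $d=\lceil ck_n\rceil$ of the coordinates counted in (2.4). Their joint density is at most $(\sqrt n/2c)^d$. A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Hence, for a small constant $c_1$, every ball of radius $c_1\varepsilon_n$ has $\mu_0$-measure at most $e^{-ck_n}$.

The directions discarded by $P$ could carry information about those retained. We control this by shrinking the prior. Fix $\theta_0\in K$, and let $\mu$ be the image of $\mu_0$ under $x\mapsto\theta_0+\lambda(x-\theta_0)$, where $0<\lambda<1$. Balls of radius $\lambda c_1\varepsilon_n$ have $\mu$-measure at most $e^{-ck_n}$.

By Lemma 2.1(ii), the support of $\mu$ is covered by at most $e^{ck_n/8}$ balls of radius $\lambda t\varepsilon_n$, where $t$ does not depend on $\lambda$. Let $\bar{\mathbb P}_n$ be the uniform mixture of the laws at their centers. Choose $\lambda$ so that $\Lambda\lambda^2t^2\le c/8$. Then, on the support of $\mu$,
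$$
\mathrm{KL}(\mathbb P_{n,\theta},\bar{\mathbb P}_n)\le ck_n/8+\Lambda\lambda^2t^2k_n\le ck_n/4. \tag{4.2}
$$

Take $\gamma\le\lambda^2c_1^2/2$, and let $B$ be the set in (4.1). Suppose $\mu(B)>0$, and let $\mu_B$ be $\mu$ conditioned on $B$. Consider the event $\|\delta_n-\theta\|\le\lambda c_1\varepsilon_n$. By Markov's inequality it has probability at least $1/2$ under $\mu_B(d\theta)\mathbb P_{n,\theta}$. Under $\mu_B\otimes\bar{\mathbb P}_n$ it has probability at most $e^{-ck_n}/\mu(B)$. The data processing inequality and (4.2) give
$$
\tfrac12\big(ck_n+\log\mu(B)\big)-\log2\le ck_n/4 .
$$
Thus $\mu(B)\le4e^{-ck_n/2}$, which proves (4.1) if also $\gamma\le c/4$. The last assertion follows from the Borel–Cantelli lemma. □

## 5. Global superefficiency: general convex sets.

The main result is that, along subsequences, Theorem 4.1 describes the only obstruction.

**THEOREM 5.1.** *Assume (2.1) and (2.2). Every infinite set of sample sizes has an infinite subset $S$ for which exactly one of the following holds.*

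(A) *Some estimator sequence is globally superefficient along $S$.*

(B) *Some shadow of $K$ contains a hyperrectangle that is critical along $S$.*

PROOF. Theorem 4.1 shows that (A) and (B) exclude each other. To show that one of them occurs we need some terminology and two lemmas.

Call $F\subset K$ *$\eta$-thin at $n$* if it can be covered by at most $e^{\eta k_n}$ balls of radius $\eta\varepsilon_n$. Otherwise call it *$\eta$-thick at $n$*. Call a set *$(\eta,S)$-small* if it is a countable union of sets, each of which is $\eta$-thin at all but finitely many $n\in S$. Smallness is preserved by subsets and countable unions. It is also preserved when $S$ is reduced, or is changed by finitely many elements.

**LEMMA 5.1.** *Suppose $K_0\subset K$ is $(1/l,S)$-small for every integer $l\ge1$. Then there are estimators with $\sup_{n}\sup_{\theta\in K}R_n(\theta,\delta_n)<\infty$ and $R_n(\theta,\delta_n)\to0$ along $S$ for every $\theta\in K_0$. This needs only $0<a\le b<1$ in (2.2).*

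PROOF. Let $\omega$ be positive weights on a countable subset of $K$, with sum at most one. Let $f_x$ be a density of $\mathbb P_{n,x}$; these laws are equivalent by (2.1). Let $\omega^*$ be the probability distribution proportional to $\omega(x)f_x^{1/2}$, and let $\delta_n$ be its mean. Put $Y=\sum_x\omega(x)(f_x/f_\theta)^{1/2}$. By (2.1),
$$
E_\theta\Big[Y\sum_x\omega^*(x)e^{n\|x-\theta\|^2/\Lambda}\Big]\le1 .
$$
Jensen's inequality gives $(n/\Lambda)E_\theta\|\delta_n-\theta\|^2\le-E_\theta\log Y$. Bounding $Y$ below by one of its terms yields
$$
E_\theta\|\delta_n-\theta\|^2\le C\inf_x\Big\{\|x-\theta\|^2+\frac1n\log\frac1{\omega(x)}\Big\}. \tag{5.1}
$$

For each $l$ write $K_0=\bigcup_{i\ge1}F_{l,i}$, as in the definition of smallness. At sample size $n$ spread weight $1/2$ uniformly over a minimal $\varepsilon_n$-net of $K$. Spread weight $2^{-l-i-1}$ uniformly over a minimal $(\varepsilon_n/l)$-net of $F_{l,i}$. The first net makes $R_n$ uniformly bounded, by Lemma 2.1(i). For $\theta\in F_{l,i}$ and large $n\in S$, (5.1) gives
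$$
R_n(\theta,\delta_n)\le C\big(l^{-2}+l^{-1}+(l+i+1)/k_n\big).
$$
Let $n\to\infty$ and then $l\to\infty$. □

The second lemma is the geometric core of the theorem. It says that finitely many thick sets surround the origin in one common subspace of dimension proportional to $k_n$. It is essential that the constant does not depend on the number of sets. The proof is in the Appendix.

**LEMMA 5.2.** *For every $\eta>0$ there is a $c>0$ such that the following holds for every integer $J$ and all $n\ge n_0(\eta,J)$. Let $F_1,\dots,F_J\subset K$ be $\eta$-thick at $n$, and let $H_0$ be a subspace of dimension at most $J$. Then there are finite sets $X_i\subset F_i$ and a subspace $H\perp H_0$ of dimension $\lceil ck_n\rceil$ such that*
$$
\max_{x\in X_i}\langle x,v\rangle\ge c\varepsilon_n\|v\|\qquad\forall\,v\in H,\quad 1\le i\le J. \tag{5.2}
$$

*Step 1: choice of sample sizes.* Let $S_0$ be the given infinite set. Fix a countable base for the topology of $K$. List as $(U_i,\eta_i)$ all pairs consisting of a basic open set and a number of the form $1/l$. If $U_i$ is $(\eta_i,S')$-small for some infinite $S'\subset S_{i-1}$, put $S_i=S'$. Otherwise put $S_i=S_{i-1}$.

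Choose an infinite $S^*\subset S_0$ such that every $S^*\setminus S_i$ is finite. By construction,
$$
U_i\text{ is }(\eta_i,S')\text{-small for some infinite }S'\subset S^*\quad\Longrightarrow\quad U_i\text{ is }(\eta_i,S^*)\text{-small}. \tag{5.3}
$$

If $K$ is $(1/l,S^*)$-small for every $l$, Lemma 5.1 gives (A). Otherwise fix $\eta=1/l$ for which it is not. Remove from $K$ all basic open sets that are $(\eta,S^*)$-small. Their union is small, so the remaining closed set $F$ is nonempty. We claim that
$$
\text{every nonempty relatively open subset of }F\text{ is }\eta\text{-thick at all large }n\in S^*. \tag{5.4}
$$
Indeed, let a basic open set $U$ meet $F$, and suppose $U\cap F$ is $\eta$-thin at all $n$ in an infinite $S'\subset S^*$. Then $U=(U\cap F)\cup(U\setminus F)$ is $(\eta,S')$-small. By (5.3), $U$ was removed, which is a contradiction.

*Step 2: a tree of parameters.* Take $c$ from Lemma 5.2. We construct finite sets $Y_j\subset F$, sample sizes $n_j\in S^*$ and mutually orthogonal subspaces $H_j$. Start with a singleton $Y_0\subset F$ and $\rho_0=1$.

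At stage $j\ge1$ consider the finitely many sets
$$
\{x\in F:\|x-y\|<\rho_{j-1}\},\qquad y\in Y_{j-1}.
$$
By (5.4) they are all $\eta$-thick at every large $n\in S^*$. Choose $n_j\in S^*$ large enough that Lemma 5.2 applies to these sets, repeated if necessary, with $H_0=H_1+\dots+H_{j-1}$. Require also that $ck_{n_j}\ge1$ and, for $j\ge2$, that $n_j>n_{j-1}$ and $\varepsilon_{n_j}\le\varepsilon_{n_{j-1}}/2$.

The lemma gives a subspace $H_j$ and finite sets $X_{j,y}$, $y\in Y_{j-1}$. Put $Y_j=\bigcup_yX_{j,y}$ and $\rho_j=c\varepsilon_{n_j}/4$.

*Step 3: from the tree to a product.* Let $v_j\in H_j$ for $1\le j\le m$. Starting from $y_0\in Y_0$, use (5.2) to choose successively $y_j\in X_{j,y_{j-1}}$ with $\langle y_j,v_j\rangle\ge c\varepsilon_{n_j}\|v_j\|$. Since
$$
\|y_m-y_j\|\le\sum_{i\ge j}\rho_i\le c\varepsilon_{n_j}/2,
$$
the single point $y_m$ shows that
$$
\max_{x\in K}\Big\langle x,\sum_{j\le m}v_j\Big\rangle\ge\frac c2\sum_{j\le m}\varepsilon_{n_j}\|v_j\|. \tag{5.5}
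$$

Let $P$ project onto the closed span of the $H_j$. The right side of (5.5) is the support function of the product of the balls of radii $c\varepsilon_{n_j}/2$ in the $H_j$. The finite sums $\sum v_j$ are dense in the range of $P$, and $PK$ is compact and convex. By the separation theorem, $PK$ contains this product.

Now $d_j=\dim H_j$ lies between $ck_{n_j}$ and $2ck_{n_j}$. The $j$th ball therefore contains a $d_j$-dimensional cube with half-side
$$
\frac{c\varepsilon_{n_j}}{2\sqrt{d_j}}\ge\sqrt{c/8}\;n_j^{-1/2}.
$$
The product of these cubes is critical along $S=\{n_j\}$. This is (B). □

The theorem gives a criterion for Bayes risks along the full sequence.

**COROLLARY 5.1.** *Under (2.1) and (2.2) the following are equivalent.*

(a) *Every fixed prior on $K$ has Bayes risk $o(M_n)$.*

(b) *Every infinite set of sample sizes has an infinite subset along which some estimator sequence is globally superefficient.*

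(c) *No shadow of $K$ contains a hyperrectangle that is critical along an infinite set of sample sizes.*

PROOF. Theorem 5.1 shows that (c) implies (b), and Theorem 4.1 shows that (a) implies (c). Assume (b) and fix a prior. By dominated convergence, every subsequence of its normalized Bayes risks has a further subsequence tending to zero. This gives (a). □

## 6. Global superefficiency: orthosymmetric sets.

A set $K\subset\ell_2$ is *orthosymmetric* if it is invariant under all changes of sign of the coordinates. Ellipsoids, hyperrectangles and Besov bodies in their usual coordinates are examples. For such sets the full-sequence property considered by BLZ has an exact description.

**THEOREM 6.1.** *Let $K$ be orthosymmetric, and assume (2.1) and (2.2). Then conditions (a)–(c) are also equivalent to each of the following.*

(d) *Some estimator sequence is globally superefficient along $\mathbb N$.*

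(e) *For every $\theta\in K$, $\#\{i:\theta_i^2\ge1/n\}=o(k_n)$.*

When $M_n\asymp n^{-2r/(2r+1)}$, condition (e) says that the decreasing rearrangement of $(|\theta_i|)$ is $o(i^{-r-1/2})$ for each $\theta\in K$.

PROOF. Clearly (d) implies (b). For every $\theta\in K$, the set $K$ contains the hyperrectangle with half-sides $|\theta_i|$. Hence (c) implies (e). To show that (e) implies (d) we use the following lemma, also proved in the Appendix.

**LEMMA 6.1.** *Let $K$ be orthosymmetric and let $\eta>0$. There is a $c\in(0,1)$ such that, for all large $n$, every subset of $K$ that is $\eta$-thick at $n$ contains a point $x$ with*
$$
\#\{i:|x_i|>cn^{-1/2}\}>ck_n. \tag{6.1}
$$

Suppose (d) fails. By Lemma 5.1, $K$ is not $(\eta,\mathbb N)$-small for some $\eta$. Remove all $(\eta,\mathbb N)$-small basic open sets, leaving a nonempty compact set $F$. Every nonempty relatively open subset of $F$ is $\eta$-thick at infinitely many $n$, since otherwise a basic open set meeting $F$ would be small.

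By Lemma 6.1, for each $m$ the points of $F$ that satisfy (6.1) for some $n\ge m$ are dense in $F$. They also form a relatively open set. Baire's theorem gives one $\theta\in F$ that satisfies (6.1) for infinitely many $n$.

For these $n$ put $n'=\lceil n/c^2\rceil$. Then $\theta$ has more than $ck_n$ coordinates with $\theta_i^2\ge1/n'$. By (2.2), $k_{n'}\le Ck_n$. Thus (e) fails. □

## 7. Two examples showing the limits of the dichotomy.

Both examples are in the white-noise model.

**THEOREM 7.1.** *For every $r>1/2$ there is a compact convex $K$ with $M_n\asymp n^{-2r/(2r+1)}$ which satisfies (a)–(c) but not (d).*

PROOF. For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $a_j=2^{-j(r+1/2)}$. Number the pairs $(j,s)$, $s\in\{-1,1\}^{I_j}$, as $1,2,\dots$ in order of nondecreasing $j$. Write $\nu(j,s)$ for the number assigned, and note that $\nu(j,s)>j$.

A *branch* is obtained by starting at $j_0=0$, choosing $s_l\in\{-1,1\}^{I_{j_l}}$ and putting $j_{l+1}=\nu(j_l,s_l)$. Identify the branch with the vector that equals $a_{j_l}s_l$ on each $I_{j_l}$ and is zero elsewhere. Let $F$ be the compact set of all branches, and let $K$ be its closed convex hull. Since $|\theta_i|\le Ci^{-r-1/2}$ on $K$, truncation gives $M_n\le Cn^{-2r/(2r+1)}$.

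Exactly one initial path leads to each $j$. The set $F_j$ of branches through $j$ therefore has diameter at most $C2^{-jr}$. By the Varshamov–Gilbert bound it contains $\exp(c2^j)$ points that are $c2^{-jr}$ apart. For large $j$, Fano's inequality shows that the minimax risk over $F_j$ is at least $c'2^{-2jr}$ at a sample size $n\asymp2^{j(2r+1)}$. As $M_n$ is nonincreasing, it has the stated order.

Every nonempty relatively open subset of $F$ contains $F_j$ for arbitrarily large $j$. So there is a $\gamma>0$ such that, for any estimator sequence, each closed set
$$
\{\theta\in F:R_n(\theta,\delta_n)\le\gamma\ \ \forall\,n\ge m\}
$$
has empty interior in $F$. By Baire's theorem these sets do not cover $F$. Hence (d) fails.

Now let $\theta$ have any prior on $K$. Lift the prior through the continuous barycenter map from the probability measures on $F$ onto $K$. This lets us write $\theta=E(X\mid\theta)$ for a random branch $X$.

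Given $\eta>0$, let $B$ be the finite set of atoms of $X$ having mass at least $\eta/2$. Since $F$ is compact and $\operatorname{diam}F_j\to0$, we have $\Pr(X\in F_j\setminus B)\le\eta$ for all large $j$. Thus $\theta=\theta'+\theta''$, where $\theta'\in\operatorname{span}B$ and $\theta''=E(X1_{X\notin B}\mid\theta)$ satisfies $E(\theta_i'')^2\le\eta a_j^2$ for $i\in I_j$ and large $j$.

Project the data onto the span of $B$ and the first $m$ coordinate vectors. For large $m$ this estimator has integrated risk at most
$$
(m+|B|)/n+C\eta m^{-2r}.
$$
With $m\asymp(\eta n)^{1/(2r+1)}$, the normalized Bayes risk has upper limit at most $C\eta^{1/(2r+1)}$. Since $\eta$ is arbitrary, (a) holds. □

**THEOREM 7.2.** *For every $\alpha\in(0,1/2)$ there is a compact convex orthosymmetric $K$ with $M_n\asymp n^{-\alpha}$ for which neither (A) nor (B) holds along any infinite $S$.*

PROOF. Put $p=2/\alpha-2>2$. Take disjoint blocks of coordinates $I_j$, $j\ge1$, which exhaust $\mathbb N$ and have sizes $\lceil\exp(2^{jp})\rceil$. Let
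$$
K=\Big\{\theta:\sum_{i\in I_j}|\theta_i|\le2^{-j}\ \ \forall j\Big\}.
$$
Constrained least squares in block $j$ has risk at most
$$
4\cdot2^{-j}n^{-1/2}E\max_{i\in I_j}|W_i|\le C2^{j(p/2-1)}n^{-1/2}.
$$
Use it in the blocks with $2^{j(p+2)}\le n$, and estimate the other blocks by zero. This gives $M_n\le Cn^{-\alpha}$.

Consider the prior which, independently in each block, puts the value $2^{-j}$ in one uniformly chosen coordinate and zero in the others. Apply Fano's inequality to the first block with $2^{j(p+2)}\ge Cn$. The Bayes risk is at least $cn^{-\alpha}$ for all large $n$. Hence $M_n\asymp n^{-\alpha}$, and dominated convergence excludes (A).

Finally, suppose a shadow contains a centered $d$-dimensional cube of half-side $h$. Let $P$ project onto the span of the cube, and let $g$ be standard Gaussian in that span. Let $e_i$ be the coordinate vectors. Since $K$ lies in the unit ball of $\ell_1$, for every $s\ge2$,
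$$
\sqrt{2/\pi}\,dh\le E\sup_i|\langle e_i,g\rangle|\le C_s\Big(\sum_i\|Pe_i\|^s\Big)^{1/s}\le C_sd^{1/s}.
$$
Under (B) this would hold with $d\asymp n^{1-\alpha}$ and $h\asymp n^{-1/2}$ for arbitrarily large $n$. That is impossible when $1/s<1/2-\alpha$. □

We do not know whether the dichotomy holds at the boundary rate $n^{-1/2}$.

## 8. Superefficiency in every problem: separable norms.

We now fix a Banach space $\Theta$, with norm $\|\cdot\|_*$ and unit ball $\Theta(1)$, and vary the statistical problem. One observes
$$
Z=A\theta+n^{-1/2}W,
$$
where $A:\Theta\to\ell_2$ is bounded, linear and injective. The estimand is $T\theta$, where either $T=A$ or $T$ is a bounded linear functional. These choices correspond to the global and pointwise losses of BLZ.

Call the problem *regular with exponent $\alpha\in(0,1)$* if its minimax squared-error risk over $\Theta(1)$ is of exact order $n^{-\alpha}$. In this section and the next,
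$$
R_n(\theta,\delta_n)=n^\alpha E_\theta\|\delta_n-T\theta\|^2 .
$$

**THEOREM 8.1.** *Let $\Theta$ be separable. For every regular problem and every $\zeta>0$ there are estimators such that*
$$
\limsup_{n\to\infty}R_n(\theta,\delta_n)\le\zeta\qquad\forall\,\theta\in\Theta(1). \tag{8.1}
$$
*When $T=A$ one can take $\zeta=0$.*

PROOF. First let $T=A$. Let $K$ be the closure of $K_0=A\Theta(1)$; the two sets have the same minimax risk. By separability, for every $\lambda>0$ the set $K_0$ is covered by countably many translates of $\lambda K$. Given $\eta$, take $t$ from Lemma 2.1(ii) and put $\lambda=\eta/t$. This shows that $K_0$ is $(\eta,\mathbb N)$-small, and Lemma 5.1 applies.

Now let $T$ be a functional. If $\|h\|_*\le1$ and $\|Ah\|\le2^{-j}$, the two-point bound for $\pm h$ at $n=4^j$ gives $|Th|\le C2^{-j\alpha}$. By homogeneity,
$$
|Th|\le C2^{-j\alpha}\big(\|h\|_*+2^j\|Ah\|\big)\qquad\forall\,h\in\Theta.
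$$
The Hahn–Banach theorem in $\Theta\oplus\ell_2$ then gives $b_j\in\Theta^*$ and $u_j\in\ell_2$ with
$$
2^{j\alpha}Th=b_j(h)+2^j\langle u_j,Ah\rangle,\qquad\|b_j\|\le C,\quad\|u_j\|\le C. \tag{8.2}
$$
Separability has not been used in deriving (8.2).

Letting $j\to\infty$ in (8.2) shows that $T$ lies in the norm closure of $A^*\ell_2$. Hence so does each $b_j$. On bounded subsets of $\Theta^*$ the weak* topology is given by the metric $\sum_i2^{-i}|(b-b')(\theta_i)|$, where $\{\theta_i\}$ is dense in $\Theta(1)$. The distance to the set
$$
\{A^*v:\|v\|\le2^j,\ \|A^*v\|\le C+1\}
$$
decreases to zero at each point of the weak* compact closure of $\{b_i\}$. By Dini's theorem it does so uniformly.

We can therefore choose $v_j$ with $\|v_j\|\le2^j$ such that $b_j-A^*v_j$ is bounded and tends to zero pointwise. Replace $(b_j,u_j)$ by $(b_j-A^*v_j,\,u_j+2^{-j}v_j)$. Then (8.2) still holds, with a larger $C$, and $b_j(\theta)\to0$ for every $\theta$.

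Fix $\eta>0$. For $2^j\le\eta\sqrt n<2^{j+1}$ use $\delta_n=2^{j(1-\alpha)}\langle u_j,Z\rangle$. Its bias is $-2^{-j\alpha}b_j(\theta)=o(n^{-\alpha/2})$. Its variance is at most $C\eta^{2-2\alpha}n^{-\alpha}$. A small $\eta$ gives (8.1). □

The usual nonseparable parameter spaces, such as Hölder spaces and spaces of bounded variation, are duals of separable spaces. For these there is a converse. Put $\gamma_0=\Phi(-3/2)/256$, where $\Phi$ is the standard normal distribution function.

**THEOREM 8.2.** *Let $\Theta$ be a nonseparable dual of a separable Banach space. For every $\alpha\in(0,1)$ there is a regular problem with exponent $\alpha$, in which $T$ is a functional, such that every estimator sequence has $\limsup_nR_n(\theta,\delta_n)\ge\gamma_0$ at some $\theta\in\Theta(1)$.*

PROOF. We begin with a construction that will be used again in Section 9. Let $\lambda$ be a negative integer power of 2 with $\sum_{i\ge1}\lambda^{i\alpha}\le1/8$. Let $y_1,y_2,\dots$ be functionals of norm at most one that separate points. Put
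$$
A\theta=(\lambda^jy_j(\theta))_{j\ge1},\qquad T=\sum_j\lambda^{j\alpha}y_j. \tag{8.3}
$$
Call $x,x'\in\Theta(1)$ a *$j$-pair* if $|y_j(x-x')|\ge1/2$ and $|y_i(x-x')|\le\lambda^j$ for all $i<j$. For such a pair,
$$
\|A(x-x')\|\le3\lambda^j,\qquad|T(x-x')|\ge\lambda^{j\alpha}\big(\tfrac12-\tfrac18-\tfrac14\big)=\lambda^{j\alpha}/8 .
$$
The two-point bound gives, for every estimator,
$$
\max\{R_n(x,\delta_n),R_n(x',\delta_n)\}\ge\gamma_0\qquad\text{at }n=\lambda^{-2j}. \tag{8.4}
$$
On the other hand, for $n\ge\lambda^{-2j}$ the estimator $\sum_{i\le j}\lambda^{i(\alpha-1)}Z_i$ has mean squared error at most $C\lambda^{2j\alpha}$ on $\Theta(1)$. The minimax risk is nonincreasing in $n$. So the problem is regular with exponent $\alpha$ whenever $j$-pairs exist for an infinite set of $j$ with bounded gaps.

Write $\Theta=Y^*$ with $Y$ separable, so that $\Theta(1)$ is weak* compact and metrizable. Since $\Theta$ is nonseparable, $\Theta(1)$ contains an uncountable set $D$ of points more than $1/2$ apart. Let $F$ be the set of weak* condensation points of $D$. It is compact and contains all but countably many points of $D$. Each of its nonempty relatively open subsets contains uncountably many points of $D$.

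List a countable base of nonempty open subsets of $F$ as $U_1,U_2,\dots$, repeating each set infinitely often. Let the $y_{2i-1}$ be dense in the unit ball of $Y$. For $j=2i$, use the pigeonhole principle to choose distinct $x,x'\in D\cap U_i$ at which each of $y_1,\dots,y_{j-1}$ differs by at most $\lambda^j$. Then choose $y_j$ in the unit ball of $Y$ with $y_j(x-x')>1/2$. Thus $U_i$ contains a $2i$-pair.

Both $A$ and $T$ are weak*-to-norm continuous on $\Theta(1)$. By Fatou's lemma every risk function is weak* lower semicontinuous there. Hence the sets
$$
\{\theta\in F:R_n(\theta,\delta_n)\le\gamma_0-1/m\ \ \forall\,n\ge m\}
$$
are closed. By (8.4) they have empty interior in $F$. Baire's theorem gives a point of $F$ outside all of them. □

## 9. Superefficiency at most sample sizes: uniformly convex norms.

Statement (8.1) puts no bound on how often the gain can fail before the limit takes effect. Call each interval $[2^l,2^{l+1})$ of sample sizes an *octave*. We determine when the number of exceptional octaves can be bounded uniformly in $\theta$.

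A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. Such a space is reflexive. By Pisier (1975) it has an equivalent norm which satisfies, for some $q\ge2$ and $\kappa>0$,
$$
\Big\|\frac{x+y}2\Big\|_*^q+\kappa\|x-y\|_*^q\le\frac{\|x\|_*^q+\|y\|_*^q}2. \tag{9.1}
$$

**THEOREM 9.1.** *Suppose $\Theta$ has an equivalent norm satisfying (9.1). For every regular problem with exponent $\alpha$ there is a constant $C$ with the following property. For each $\zeta\in(0,1)$ there are estimators such that, for every $\theta\in\Theta(1)$, the set $\{n:R_n(\theta,\delta_n)>\zeta\}$ meets at most $C\zeta^{-q/(2-2\alpha)}$ octaves.*

PROOF. We first find, for $j\ge0$, finite sets $\mathcal U_j\subset\ell_2$ such that $\psi_j(z)=\max_{u\in\mathcal U_j}|\langle u,z\rangle|$ satisfies
$$
\|Th\|\le C2^{-j\alpha}\big(\|h\|_*+\psi_j(Ah)\big),\qquad E\psi_j(W)^2\le C4^j. \tag{9.2}
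$$
For a functional, take $\mathcal U_j=\{2^ju_j\}$ from (8.2).

For $T=A$, put $\varepsilon=2^{-j\alpha}$. Let $\mathcal N$ be a maximal $\varepsilon/2$-separated subset of $\{Ah:\|h\|_*\le1,\ \|Ah\|=\varepsilon\}$. By Lemma 2.1 it has at most $\exp(C4^j\varepsilon^2)$ points. Take $\mathcal U_j=\varepsilon^{-2}\mathcal N\cup\{0\}$. The Gaussian maximal inequality gives the second part of (9.2). If $\|Ah\|>\varepsilon\|h\|_*$, then $\varepsilon Ah/\|Ah\|$ is within $\varepsilon/2$ of $\mathcal N$, so $\psi_j(Ah)\ge\|Ah\|/(2\varepsilon)$. This gives the first part.

Put $\Psi_j=\sum_{i\le j}(3/2)^{j-i}\psi_i$. Then $\Psi_{j+1}\ge\frac32\Psi_j$, and (9.2) holds with $\Psi_j$ in place of $\psi_j$. It also survives passage to an equivalent norm, so we may assume (9.1) for $\|\cdot\|_*$ itself.

Fix $\theta$, and consider the noiseless criterion
$$
G_j(x)=\|x\|_*^q+\Psi_j(A(x-\theta))^q .
$$
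By reflexivity it attains its minimum $m_j$ at some $x_j$. The $m_j$ are nondecreasing and at most $\|\theta\|_*^q$. Hence $d_j=(m_{j+1}-m_j)^{1/q}$ satisfies $\sum d_j^q\le\|\theta\|_*^q$.

By (9.1), $G_j(x)\ge m_j+\kappa\|x-x_j\|_*^q$. Also $G_{j+1}(x)-G_j(x)\ge\frac12\Psi_{j+1}(A(x-\theta))^q$. Adding these gives
$$
\|x-x_j\|_*+\Psi_{j+1}(A(x-\theta))\le C\big(G_{j+1}(x)-m_j\big)^{1/q}. \tag{9.3}
$$
At $x=x_{j+1}$ the right side is $Cd_j$. In particular $\Psi_j(A(x_j-\theta))\le Cd_{j-1}$ for $j\ge1$, and (9.2) yields
$$
\|T(x_{j+1}-x_j)\|\le C2^{-j\alpha}(d_{j-1}+d_j).
$$
Since $G_j(x_j)\le\|\theta\|_*^q$, (9.2) also gives $Tx_j\to T\theta$. Summing the increments, for $j\ge1$,
$$
\|T(x_j-\theta)\|\le C2^{-j\alpha}\beta_j,\qquad\beta_j=\sum_{i\ge-1}2^{-i\alpha}d_{j+i},\qquad\sum_{j\ge1}\beta_j^q\le C\|\theta\|_*^q. \tag{9.4}
$$

Now let $\hat x$ minimize the observable criterion
$$
\hat G(x)=\|x\|_*^q+\Psi_{j+2}(Ax-Z)^q .
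$$
By (9.1) the minimizer is unique and depends continuously on the finitely many statistics involved. Put $\xi=n^{-1/2}\Psi_{j+2}(W)$. For $s,t\ge0$ we have $(s+t)^q\le(3s/2)^q+(3t)^q$. It follows that
$$
G_{j+1}\le\hat G+(2\xi)^q,\qquad\hat G\le G_{j+3}+(3\xi)^q .
$$
Thus $G_{j+1}(\hat x)\le m_{j+3}+C\xi^q$. Apply (9.3) at $\hat x$, then (9.2) to $\hat x-x_j$, and finally (9.4). The result is
$$
\|T\hat x-T\theta\|\le C2^{-j\alpha}(\beta_j+\xi).
$$

Fix $\eta\in(0,1)$. For $n\ge4/\eta^2$ choose $j\ge1$ with $2^j\le\eta\sqrt n<2^{j+1}$, and put $\delta_n=T\hat x$. Then $E\xi^2\le C\eta^2$, so
$$
R_n(\theta,\delta_n)^{1/2}\le C_0\eta^{-\alpha}(\beta_j+\eta)
$$
with $C_0\ge1$. Choose $\eta$ so that $2C_0\eta^{1-\alpha}=\sqrt\zeta$.

Now $R_n>\zeta$ requires $\beta_j>\eta$. By (9.4) this happens for at most $C\eta^{-q}$ values of $j$, and each value accounts for at most three octaves. The sample sizes $n<4/\eta^2$ account for $O(\log(2/\eta))$ more. This proves the bound. □

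Superreflexivity is also necessary for any uniform bound of this kind.

**THEOREM 9.2.** *Suppose $\Theta$ is not superreflexive and admits a bounded linear injection into $\ell_2$. For every $\alpha\in(0,1)$ there is a regular problem with exponent $\alpha$, in which $T$ is a functional, with the following property. For every estimator sequence and every integer $D$, some $\theta\in\Theta(1)$ has $R_n(\theta,\delta_n)\ge\gamma_0$ at sample sizes in $D$ different octaves.*

PROOF. We use the criterion of James (1972). In a space that is not superreflexive, for every $m$ there are vectors $x_0,\dots,x_{m-1}$ and functionals $f_0,\dots,f_{m-1}$, all of norm at most one, such that
$$
f_i(x_l)=\tfrac12\ \text{ for }i\le l,\qquad f_i(x_l)=0\ \text{ for }i>l. \tag{9.5}
$$

Fix a sequence of functionals of norm at most one that separates the points of $\Theta$. We build the list $y_1,y_2,\dots$ for (8.3) in stages. At stage $D$, first append the $D$th separating functional. The common kernel of the functionals listed so far has finite codimension, so it is not superreflexive. Choose in it a system (9.5) with $m=2^D$, and extend the $f_i$ to $\Theta$ without increasing their norms.

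Each $i\in\{1,\dots,m-1\}$ is the first element of the right half of a unique dyadic interval $I_i\subset\{0,\dots,m-1\}$. Append $f_1,\dots,f_{m-1}$ in order of nonincreasing length of $I_i$. If $f_i$ receives position $j$, all earlier functionals are constant on $\{x_l:l\in I_i\}$. Any two vectors indexed by opposite halves of $I_i$ therefore form a $j$-pair. In particular the problem (8.3) is regular.

Fix an estimator sequence. By (8.4), one of the two halves of $I_i$ has $R_n(x_l,\delta_n)\ge\gamma_0$ at $n=\lambda^{-2j}$ for all of its members $l$. Start with the whole interval at stage $D$, and pass to such a half $D$ times. The remaining vector has normalized risk at least $\gamma_0$ at $D$ distinct powers of 2. □

## APPENDIX

**The geometric lemmas.** Write $\varepsilon=\varepsilon_n$ and $k=k_n$, and let $P_V$ denote orthogonal projection onto $V$. For a finite set $X$ let
$$
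w(X)=E\max_{x\in X}\langle x,g\rangle ,
$$
where $g$ is standard Gaussian in any finite-dimensional subspace containing $X$. This width is translation invariant, and $w(X)\le w(P_VX)+w(P_{V^\perp}X)$.

We use four standard facts [see Vershynin (2018)].

- If $X$ is $\rho$-separated, then $w(X)\ge c\rho\sqrt{\log|X|}$ (Sudakov's inequality).
- For a linear map $B$, $w(BX)\le\|B\|\,w(X)$.
- If $h$ is $\sigma$-Lipschitz, then $\Pr\{h(g)\le Eh(g)-t\}\le e^{-t^2/2\sigma^2}$.
- A $d\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt m$.

**LEMMA A.1.** *For every $\eta>0$ there are $L,\tau>0$ such that, for all large $n$, every set that is $\eta$-thick at $n$ contains a finite set $X$ with $\operatorname{diam}X\le L\varepsilon$ and $w(X)\ge4\tau\varepsilon\sqrt k$.*

PROOF. A maximal $\eta\varepsilon$-separated subset has more than $e^{\eta k}$ points. By Lemma 2.1(ii), at least $e^{\eta k/2}$ of them lie in one ball of radius $t\varepsilon$, where $t$ depends on $\eta$ but not on $n$. Apply Sudakov's inequality to these points. □

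The next lemma says that nearly all of the width at scale $\varepsilon$ is carried by $O(k)$ dimensions. It is the only step that uses $a>1/2$.

**LEMMA A.2.** *For all $L,\tau>0$ there is a $D$ such that the following holds for all large $n$. If $X\subset K-K$ is finite and its elements have norm at most $L\varepsilon$, then there is a subspace $V$ with*
$$
\dim V\le Dk,\qquad w(P_{V^\perp}X)\le\tau\varepsilon\sqrt k .
$$
*If $X$ lies in a finite-dimensional coordinate subspace and is invariant under sign changes, then $V$ may be taken to be a coordinate subspace of it.*

PROOF. Work in a finite-dimensional subspace containing $X$, with standard Gaussian vector $g$. Let $x(g)$ be any Borel function with values in $\operatorname{conv}X$, and put
$$
\Gamma=E[x(g)g^{\mathsf T}].
$$
We first bound the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\Gamma$, uniformly in $X$ and $x(\cdot)$.

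Let $x=\sum_{l\ge0}x_l$ be the orthogonal decomposition by Hermite degree, so that $x_1(g)=\Gamma g$. Let $g'$ be an independent copy of $g$. For $0\le t\le1$ the function
$$
U_tx(g)=E\big[x(tg+\sqrt{1-t^2}\,g')\mid g\big]=\sum_lt^lx_l(g)
$$
also takes values in $\operatorname{conv}X$.

Since $p<2$, there is an integer $s\ge1$ with
$$
\beta=\frac{s}{p(s+1)}>\frac12 .
$$
Solve the Vandermonde system $\sum_{i=0}^sb_i(i/s)^l=1_{\{l=1\}}$, $0\le l\le s$, and put $b_*=\sum|b_i|$. For $0<\rho\le1$ define
$$
y=\rho^{-1}\sum_{i=0}^sb_iU_{\rho i/s}\,x .
$$
Because $K-K$ is convex and symmetric, $y$ takes values in $b_*\rho^{-1}(K-K)$. In the expansion of $y$ the coefficient of $x_1$ is one, and the other coefficients with $l\le s$ vanish. Those with $l>s$ have modulus at most $b_*\rho^s$. Hence
$$
E\|y-\Gamma g\|^2\le(b_*\rho^sL\varepsilon)^2. \tag{A.1}
$$

By Lemma 2.1(i), the set $b_*\rho^{-1}(K-K)$ is covered by at most $\exp(C_1\rho^{-(s+1)p}k)$ balls of radius $2b_*\rho^s\varepsilon$. Given an integer $m\ge C_1k$, choose $\rho$ so that this number is $e^m$. Then $\rho^s=(C_1k/m)^\beta$. By (A.1) and Markov's inequality, some ball of radius
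$$
R=2b_*(L+1)\rho^s\varepsilon
$$
contains $\Gamma g$ with probability at least $\frac34e^{-m}$.

Suppose $\sigma_m>0$. The projection of $\Gamma g$ onto the first $m$ left singular vectors has density at most $(2\pi\sigma_m^2)^{-m/2}$. The volume bound for Euclidean balls used in Section 4 gives
$$
\tfrac34e^{-m}\le\big(eR^2/(m\sigma_m^2)\big)^{m/2}.
$$
Thus $\sigma_m\le6R/\sqrt m\le C\varepsilon m^{-1/2}(k/m)^\beta$. Since $\beta>1/2$, summation gives
$$
\sum_{i>m}\sigma_i\le C\varepsilon\sqrt k\,(k/m)^{\beta-1/2}\le\tfrac12\tau\varepsilon\sqrt k \tag{A.2}
$$
for $m=\lceil D'k\rceil$, where $D'$ is a sufficiently large constant. Fix this $m$. If the ambient subspace has dimension at most $m$, take $V$ to be all of it.

Otherwise let $\mathcal G$ be the convex set of all the matrices $\Gamma$. Let $\mathcal B$ be the compact convex set of symmetric matrices $B$ with $0\le B\le I$ and $\operatorname{tr}(I-B)\le m$. For every $B\in\mathcal B$,
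$$
w(BX)=\sup_{\Gamma\in\mathcal G}\operatorname{tr}(B\Gamma).
$$
For a given $\Gamma$, let $B$ be the projection orthogonal to its first $m$ left singular vectors. Then $\operatorname{tr}(B\Gamma)\le\sum_{i>m}\sigma_i$. By (A.2) and the minimax theorem there is a single $B\in\mathcal B$ with
$$
w(BX)\le\tfrac12\tau\varepsilon\sqrt k .
$$

Let $V$ be spanned by the eigenvectors of $B$ with eigenvalues below $1/2$. The trace condition gives $\dim V\le2m$. Also $P_{V^\perp}=B'B$ for some $B'$ with $\|B'\|\le2$, so $w(P_{V^\perp}X)\le\tau\varepsilon\sqrt k$.

In the sign-invariant case, work in the given coordinate subspace. The convex function $B\mapsto w(BX)$ is unchanged by conjugation with diagonal sign matrices. Averaging over them makes $B$ diagonal, and then $V$ is a coordinate subspace. □

PROOF OF LEMMA 5.2. Take $L$, $\tau$ and $X_i\subset F_i$ from Lemma A.1. Choose $x_i\in X_i$ and put $X_i'=X_i-x_i$. Apply Lemma A.2 to $\bigcup_iX_i'$. It gives a subspace $V$ of dimension at most $Dk$, with $D$ independent of $J$, such that
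$$
w(P_VX_i')\ge3\tau\varepsilon\sqrt k\qquad\forall\,i.
$$
Let $V'$ consist of the vectors of $V$ orthogonal to $H_0$ and to $x_1,\dots,x_J$. It has codimension at most $2J$ in $V$. Hence, for large $n$,
$$
w(P_{V'}X_i')\ge3\tau\varepsilon\sqrt k-L\varepsilon\sqrt{2J}\ge2\tau\varepsilon\sqrt k .
$$
For $v\in V'$ put
$$
h_i(v)=\max_{x\in X_i'}\langle x,v\rangle=\max_{x\in X_i}\langle x,v\rangle .
$$
Each $h_i$ is $L\varepsilon$-Lipschitz.

Put $\xi=\tau/(8L\sqrt D)$. Choose $c>0$ with
$$
c<\min(D,\xi),\qquad c\log(1+2/\xi)<\tau^2/(2L^2).
$$
This choice does not depend on $J$. Let $m=\lceil ck\rceil$, and let $G:\mathbb R^m\to V'$ have independent standard Gaussian columns. For large $n$, $\|G\|\le4\sqrt{Dk}$ with probability at least $1/2$. For each unit vector $u$,
$$
\Pr\{h_i(Gu)\le\tau\varepsilon\sqrt k\}\le\exp(-\tau^2k/2L^2).
$$
The unit sphere of $\mathbb R^m$ has a $\xi$-net with at most $(1+2/\xi)^m$ points. The union bound over this net and over $i\le J$ tends to zero as $n\to\infty$. So for large $n$ there is a $G$ with $\|G\|\le4\sqrt{Dk}$ such that, for all $i$ and all unit vectors $u$,
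$$
h_i(Gu)\ge\tau\varepsilon\sqrt k-4L\varepsilon\xi\sqrt{Dk}=\tfrac12\tau\varepsilon\sqrt k .
$$
In particular $G$ is injective. On its range $H$,
$$
h_i(v)\ge\frac{\tau}{8\sqrt D}\,\varepsilon\|v\|.
$$
We may take $L\ge1$ in Lemma A.1, so that $\tau/(8\sqrt D)\ge\xi>c$. This proves (5.2). □

PROOF OF LEMMA 6.1. Take $X$ from Lemma A.1, choose $x_0\in X$, and put $X'=X-x_0$. Truncate $X'$ to a finite set of coordinates large enough that its width remains at least $3\tau\varepsilon\sqrt k$. The truncated vectors and all their sign changes lie in $K-K$ and have norm at most $L\varepsilon$. The last part of Lemma A.2 gives a set $I$ of at most $Dk$ coordinates such that
$$
w(P_IX')\ge2\tau\varepsilon\sqrt k, \tag{A.3}
$$
where $P_I$ is the coordinate projection.

Suppose no point of $X$ satisfies (6.1). Then each point of $X'$ has at most $2ck$ coordinates of modulus greater than $2cn^{-1/2}$. For $I'\subset I$ with $|I'|\le2ck$, the Cauchy–Schwarz inequality gives
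$$
\Big(\sum_{i\in I'}g_i^2\Big)^{1/2}\le\Big(2ck\sum_{i\in I}g_i^4\Big)^{1/4}.
$$
Split each vector into its small and large coordinates, and use $n^{-1/2}k=\varepsilon\sqrt k$. This yields
$$
w(P_IX')\le2cn^{-1/2}Dk+L\varepsilon(6cDk^2)^{1/4}=\big(2cD+L(6cD)^{1/4}\big)\varepsilon\sqrt k .
$$
For small $c$ this contradicts (A.3). □
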